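# Asymptotic Limits of Anonymity When the Dependency Between Users Must Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internet of Things (IoT) applications often protect data traces with pseudonyms, which an adversary can attack by matching the traces to records of past behavior. Dependency between users is known to help such an adversary when the association graph is given and its edges can be detected one at a time. We consider $n$ Gaussian users whose covariance is unknown and arbitrary apart from a spectral bound. For learning traces of length $l$ and observed traces of length $m$, we determine, up to logarithmic factors, the largest number of dependent users that can remain anonymous. For dependency of constant strength on three or more other users and $l=m$, this number is $n$ until $m\approx n^{1/2}$, then decays as $n^2/m^2$, and drops abruptly from $n^{2/5}$ to zero at $m\approx n^{4/5}$. The attacks work for every admissible covariance. The matching anonymity guarantees hold against adversaries with unlimited computing power.

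## I. Introduction

IoT devices continually report on their owners. A common privacy-protection mechanism is anonymization, in which each user reports under a pseudonym that is replaced every $m$ samples. Frequent replacement reduces utility, so one would like to know how large $m$ can be.

Matching time series to their sources was analyzed in [1] for a fixed population. For a large population of independent users, [2] found the limits of privacy against an adversary holding a learning set of length $l$. Dependent users were treated in [3], [4] for an adversary who knows their statistics. Takbiri, Chen, Goeckel, Houmansadr and Pishro-Nik [5] combined the two settings. They showed that a Gaussian user in a group of size $s$ has no privacy once $l$ and $m$ are both well above $n^{2/s}$.

The adversary of [5] learns the means but not the dependency. It is given the association graph, the groups have fixed size, and each edge is detectable on its own. The bound $n^{2/s}$ suggests that a user who depends on many others is exposed almost at once. However, dependency that is spread over many users is hard to learn. We ask how much anonymity survives when the adversary must learn everything from data.

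Our main contribution is an answer to this question for general $l$, $m$ and strength of dependency. For constant strength, $s\ge4$ and $l=m$, it reads as follows, up to logarithmic factors.

| Trace length | Largest number of anonymous dependent users |
|---|---|
| $m\ll n^{1/2}$ | $n$ |
| $n^{1/2}\ll m\ll n^{4/5}$ | $n^2/m^2$ |
| $m\gg n^{4/5}$ | $0$ |

The attacks thus succeed even when the traces are much too short to reveal any edge of the graph. In the last row the attack runs in polynomial time.

The closest work outside this line is that of Han, Rigollet and Stepaniants [6], who align two centered Gaussian samples with unknown covariance. Their upper bounds require $l,m\gtrsim n\log n$ and control an aggregate Frobenius error, which does not determine which users are identified. Database alignment [7] concerns independent users whose two records are correlated. Wang and Hu [8] study it with an unknown joint law and find a transition at dimension $\sqrt{n\log n}$, the scale of our first threshold.

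Several of our tools have precedents. Summing edge weights over classes of vertices is familiar from attributed and seeded graph alignment [9], [10], and we analyze these sums as a hashing sketch [11]. Our global search uses the score of [6] row by row. The covering argument is Maurey's sampling method [12], and Lemma 8 is a form of the second-moment computation for broken samples [13].

Section II gives the model and definitions. Section III contains the attacks and the anonymity guarantees, and Section IV concludes.

## II. Framework

There are $n$ users. Their means $\mu_u$ are drawn independently from a density $f\le\delta$ on $[0,1]$. Given $\mu$, the vectors
$$W(1),\dots,W(l),\;X(1),\dots,X(m)\in\mathbb R^n$$
are independent with law $N(\mu,\Sigma)$. The traces $\mathbf W_u=(W_u(k))_{k\le l}$ form the learning data set, and the traces $\mathbf X_u=(X_u(k))_{k\le m}$ form the actual data set. The observed data set is given by $\mathbf Y_{\Pi(u)}=\mathbf X_u$, where $\Pi$ is an independent uniform permutation.

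**Association Graph:** Let $A$ be $\Sigma$ with its diagonal set to zero, and let $a_u$ be row $u$ of $A$. Thus $A$ is the weighted adjacency matrix of the association graph. The graph may be dense or connected, and the weights may have either sign. Fix constants $\kappa$ and $s\ge2$. Let $\theta=\theta_n\in(0,1/4]$ and $L=\log n$.

**Definition 1.** The covariance $\Sigma$ is *admissible* if the operator norm satisfies $\|A\|\le\kappa\theta$, and $|\Sigma_{uu}-1|\le L/\sqrt n$ for all $u$. User $u$ is *$s$-dependent* if $\|a_u\|\ge\theta$ remains true after any $s-2$ entries of $a_u$ are set to zero.

For constant $\theta$ and suitable $\kappa$, this covers every correlation matrix with bounded spectrum. A member of a group of $s$ users with pairwise correlation $\theta$ is $s$-dependent. So is a user who has correlation $\pm2\theta/\sqrt n$ with everyone.

**Adversary Model:** The adversary sees $\mathbf W$ and $\mathbf Y$. Our attacks use only these data and the value of $\theta$. In the anonymity results, $\Sigma$ is drawn from a prior, and the adversary knows both that prior and $f$.

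**Definition 2.** User $u$ has *no privacy* under an estimator $\widehat\Pi$ if $\mathbb P(\widehat\Pi(u)\ne\Pi(u))\to0$. User $u$ has *perfect anonymity* if the best estimator satisfies $\mathbb P(\widehat\Pi(u)=\Pi(u))\to0$.

The first property lets the adversary read off every $X_u(k)$, as in [5]. The second implies $H(\Pi(u)\mid\mathbf W,\mathbf Y)\to\infty$, the definition used in [2].

The results are stated in terms of
$$M=\min\{l,m\},\qquad r=\frac n{\theta^2},\qquad N=\max\Big\{1,\frac rl\Big\}\max\Big\{1,\frac rm\Big\}.\tag{1}$$
Here $1/r$ is the order of the mean-square correlation between a dependent user and the others. We assume $M\ge L^2$. Implicit constants depend only on $\kappa,s,\delta$. All $o(1)$ terms, including the one in "with high probability" (w.h.p.), are uniform over admissible $\Sigma$, over $f$, and over the user considered.

## III. Impact of Learning the Dependency on Privacy Using Anonymization

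### A. Loss of privacy

The attack has three steps. A screening step identifies users whose dependency lies in detectable edges. A second step identifies all other dependent users when $\sqrt M\gg N$. When that condition fails, a search over permutations identifies all but about $N$ of them.

The rules do not depend on the names of the pseudonyms, so in the analysis we take $\Pi$ to be the identity. Put
$$\tau=\frac L{\sqrt M},\qquad K=\frac{\sqrt M}{L^2},\qquad T=\tau L^2,\qquad \eta=\frac\theta{L^2}.$$
In Lemmas 1–6 we assume
$$n^{2/s}L^{14}\le M\le n^2L^4,\qquad N\le nL^{-12}.\tag{2}$$
Then $n^{1/s}\le K\le n$ and $\tau\le n^{-1/s}$. Since $N\ge r/M$, also $\tau\le\theta L^{-5}$ and $T\le\eta/L$.

Let $\overline W,\overline Y$ be the vectors of empirical means. Let $\hat A,\hat B$ be the unbiased sample covariances of $\mathbf W,\mathbf Y$ with their diagonals set to zero, and write $\hat a_u,\hat b_u$ for their rows. The three objects $(\mu,\overline W,\overline Y)$, $\hat A$ and $\hat B$ are independent. We use the following standard Gaussian facts [14], [15], and their analogues for $\mathbf Y$.

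- **(G1)** W.h.p., all entries of $\overline W-\mu$ and $\hat A-A$ have modulus at most $\tau$, and $\|\hat A\|\lesssim1+n/l$.
- **(G2)** Let $\lambda_u$ be the sample variance of user $u$ divided by $\Sigma_{uu}$. Regression on coordinate $u$ gives $\hat a_u=\lambda_ua_u+g_u$. Given $\lambda_u$, the vector $g_u$ is centered Gaussian with covariance at most $C\lambda_uI/l$. W.h.p., for all $u$, we have $|\lambda_u-1|\le\tau$, $\|g_u\|_\infty\lesssim\tau$ and $\|\hat a_u\|^2\lesssim\theta^2+n/l$.
- **(G3)** For a fixed matrix $F$ with zero diagonal, with probability at least $1-2e^{-t}$,
$$|\langle F,\hat A-A\rangle|\lesssim\|F\|_F\sqrt{t/l}+\|F\|\,t/l.$$

The spectral bound limits how many users can resemble a given one. If $\|x\|\lesssim\theta$, then
$$\#\{v:\langle x,a_v\rangle\ge\theta^2/6\}\le36\|Ax\|^2/\theta^4=O(1).\tag{3}$$

The adversary cannot compare rows of $\hat A$ and $\hat B$ directly, because their columns are not aligned. The empirical means, however, provide nearly the same hash of the users in both data sets. Put $i(w)=\lfloor K\overline W_w\rfloor$. For $x\in\mathbb R^n$ with average $\bar x$, define
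$$\Phi x=\Big(\sqrt n\,\bar x,\ \Big(\sum_{w:\,i(w)=j}(x_w-\bar x)\Big)_{j\in\mathbb Z}\Big).$$
Define $i'$ and $\Phi'$ in the same way from $\overline Y$. Note that $\|\Phi\|_F^2\le n+1$.

**Lemma 1.** Let $x,y_1,\dots,y_n$ be independent of $(\mu,\overline W,\overline Y)$ and have norms $O(\theta)$, with $\|x\|_\infty\lesssim\eta$. Then w.h.p., for all $v$,
$$\langle\Phi x,\Phi'y_v\rangle=\langle x,y_v\rangle+o(\theta^2),\qquad \|\Phi x\|,\ \|\Phi'y_v\|\lesssim\theta\sqrt L,$$
and $\|\Phi\|^2,\|\Phi'\|^2\lesssim Ln/K$.

*Proof.* Condition on the vectors and divide them by $\theta$. The first coordinate of the sketch accounts exactly for their averages, so we may assume that each vector sums to zero. Write $y$ for any $y_v$. The errors $e=\overline W-\mu$ and $e'=\overline Y-\mu$ are independent of $\mu$.

*Bias.* Let $p(z)\in\ell^2(\mathbb Z)$ be the law of $\lfloor K(\mu_1+z)\rfloor$. Its entries are at most $\delta/K$. Its derivative has at most $K+2$ nonzero entries, each of modulus at most $\delta$. Hence $p$ is $O(\sqrt K)$-Lipschitz.

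Consider $\beta=\sum_wy_wp(e'_w)$. The standard deviations of the $e'_w$ differ by $O(L/\sqrt{nM})$, and $\sum_wy_w=0$. Therefore $\|\mathbb E\beta\|\lesssim L\sqrt{K/M}$. As a function of the standard Gaussian vector generating $e'$, the map $\beta$ has a Jacobian of Frobenius norm $O(\sqrt{K/M})$. The Poincaré inequality and Gaussian concentration give
$$\|\beta\|\lesssim L\sqrt{K/M}=M^{-1/4}$$
with probability at least $1-n^{-2}$. The same bound holds for $\sum_wx_wp(e_w)$.

*Norms.* Now condition on $e,e'$, which by (G1) we may take to have entries at most $\tau$. Let $\xi_w=\mathbf 1_{i(w)}-p(e_w)$ and $\xi'_w=\mathbf 1_{i'(w)}-p(e'_w)$. These pairs are centered, independent over $w$, and have $\ell^1$ norms at most $2$.

By Chernoff's bound, every bin holds $O(Ln/K)$ users w.h.p., which bounds $\|\Phi\|$ and $\|\Phi'\|$. The variable $\|\sum_wy_w\xi'_w\|$ has mean at most $\|y\|$ and bounded differences $\sqrt2|y_w|$. It is therefore $O(\sqrt L)$ with probability at least $1-n^{-2}$, and the same holds for $x$. This proves the norm bounds and shows that
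$$\langle\Phi x,\Phi'y\rangle=\sum_{w,w'}x_wy_{w'}\langle\xi_w,\xi'_{w'}\rangle+o(1).$$

*Diagonal terms.* We have $\langle\xi_w,\xi'_w\rangle=\mathbf 1\{i(w)=i'(w)\}+O(1/K)$, and $\mathbb P(i(w)\ne i'(w))\lesssim K\tau=1/L$. By Markov's inequality, $\sum_wx_w^2\mathbf 1\{i(w)\ne i'(w)\}=o(1)$ w.h.p. By Cauchy–Schwarz, the diagonal terms sum to $\langle x,y\rangle+o(1)$ for all $y_v$ at once.

*Off-diagonal terms.* Each coordinate of a partial sum $\sum_{w<j}x_w\xi_w$ has variance $O(1/K)$ and summands $O(L^{-2})$. By Bernstein's inequality, all coordinates of all partial sums are at most $C/L$ w.h.p. The terms with $w<w'$, added in order of $w'$, form a martingale. Stopped when this bound fails, it has increments $O(|y_{w'}|/L)$. By Azuma's inequality it is $O(L^{-1/2})$ with probability at least $1-n^{-2}$. Reversing the order handles $w>w'$. A union bound over $v$ finishes the proof. ∎

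**First step: screening.** Fix a user $u$. Let $x$ keep the entries of $\hat a_u$ with modulus in $[T,\eta)$, and let $y_v$ keep the entries of $\hat b_v$ with modulus at least $\tau L$. All other entries are set to zero. Call a pseudonym $v$ a *candidate* if it passes three tests:

- **(S1)** $|\overline W_u-\overline Y_v|\le2\tau$.
- **(S2)** For every $w$ with $|\hat A_{uw}|\ge\eta/4$, some $w'$ satisfies $|\hat B_{vw'}|\ge\eta/8$ and $|\overline W_w-\overline Y_{w'}|\le2\tau$.
- **(S3)** $\langle\Phi x,\Phi'y_v\rangle\ge\|x\|^2-\theta^2/8$.

Let $c_u$ keep the entries of $a_u$ with modulus below $2T$. Call $u$ *faint* if $\|c_u\|^2\ge\theta^2/2$.

**Lemma 2.** W.h.p., the true pseudonym of $u$ is a candidate. If $u$ is $s$-dependent and not faint, then w.h.p. it is the only candidate.

*Proof.* Work on the event in (G1). Then $v=u$ passes (S1) and (S2). Also,
$$\|x\|,\|y_v\|\lesssim\theta,\qquad \|x\|_1\le\|x\|^2/T,\qquad \|y_v-a_v\|_\infty\le2\tau L.$$
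Hence $\langle x,y_v\rangle=\langle x,a_v\rangle+O(\theta^2/L)$ and $\langle x,a_u\rangle=\|x\|^2+o(\theta^2)$. By Lemma 1, $u$ passes (S3).

Passing (S1) requires $|\mu_u-\mu_v|\le4\tau$. Thus (S1) w.h.p. removes any set of $O(L^4)$ false pseudonyms that is chosen independently of $\mu$. We now distinguish two cases.

First suppose that $|A_{uw}|\ge\eta/2$ for $s-1$ distinct users $w_1,\dots,w_{s-1}$, and put $w_0=u$. Let
$$Q_v=\{v\}\cup\{w:|A_{vw}|\ge\eta/16\}.$$
Each $Q_v$ has $O(L^4)$ members. By symmetry of $A$, only $O(L^4)$ of these sets contain some $w_i$, and (S1) removes the corresponding $v\ne u$. For any other candidate $v$, each $\mu_{w_i}$ lies within $4\tau$ of the mean of a member of $Q_v$. W.h.p. the $\mu_{w_i}$ are more than $8\tau$ apart, so these members are distinct. The probability that some $v$ has $s$ such members is at most $n(CL^4\tau)^s\to0$.

Otherwise, since $u$ is $s$-dependent and not faint, the entries of $a_u$ with modulus in $[2T,\eta/2)$ have squared sum at least $\theta^2/2$. Then $\|x\|^2\ge(1-o(1))\theta^2/2$, and every candidate has $\langle x,a_v\rangle\ge\theta^2/4$. By (3), this confines the candidates to a set of size $O(1)$ that is independent of $\mu$. Test (S1) removes its false members. ∎

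**Second step: faint users with long traces.** Let $\hat x$ keep the entries of $\hat a_u$ with modulus below $\eta$.

**Lemma 3.** Suppose $\sqrt M\ge NL^{14}$ and $u$ is faint. Then w.h.p. $u$ is the unique maximizer of $\langle\Phi\hat x,\Phi'\hat b_v\rangle$ among the $v$ that pass (S1).

*Proof.* W.h.p., the set $D$ of deleted entries has size $O(L^4)$ and is disjoint from the support of $c_u$. Write $\hat x=x^*+g_u$, where
$$x^*=\lambda_ua_u\mathbf 1_{D^c}-g_u\mathbf 1_D .$$
We have $\|g_u\mathbf 1_D\|\lesssim\tau L^2=o(\theta)$. So $x^*$ satisfies the hypotheses of Lemma 1, and $\langle x^*,a_u\rangle\ge\theta^2/2-o(\theta^2)$. With $\hat b_v=\lambda'_va_v+g'_v$ as in (G2), the score equals
$$\lambda'_v\langle\Phi x^*,\Phi'a_v\rangle+\lambda'_v\langle\Phi g_u,\Phi'a_v\rangle+\langle\Phi\hat x,\Phi'g'_v\rangle .$$

By Lemma 1, the first term is $\langle x^*,a_v\rangle+o(\theta^2)$.

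Given the bins and $\lambda_u$, the second inner product is centered Gaussian with variance at most
$$C\|\Phi\|^2\|\Phi'a_v\|^2/l\lesssim\theta^4L^2N/K.$$

For the third, Lemma 1 and Markov's inequality give $\|\Phi\hat x\|^2\lesssim L(\theta^2+n/l)$ w.h.p. Given $\mathbf W$, the bins and $\lambda'_v$, this term is centered Gaussian with variance at most
$$C\,\frac{Ln}{Km}\,L\Big(\theta^2+\frac nl\Big)\lesssim\theta^4L^2N/K.$$

Since $K\ge NL^{12}$, both noise terms are $o(\theta^2)$ for all $v$, w.h.p. Any $v$ that scores at least as well as $u$ therefore has $\langle x^*,a_v\rangle\ge\theta^2/4$. As in Lemma 2, (3) and (S1) exclude every such $v\ne u$. ∎

**Third step: faint users with short traces.** Assume $l\ge m$. If not, exchange the two data sets and invert the resulting permutation, which does not change its fixed points.

Split the learning set into two halves. Let $R_u$ be the inner product of the two resulting estimates of $a_u$. Put $k=\lceil NL^2\rceil$. Call a permutation $\pi$ *feasible* if:

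- **(F1)** $|\overline W_u-\overline Y_{\pi(u)}|\le2\tau$ for all $u$;
- **(F2)** $|\hat A_{uw}-\hat B_{\pi(u)\pi(w)}|\le2\tau$ for all $u,w$;
- **(F3)** $\hat z_u(\pi):=\sum_w\hat A_{uw}\hat B_{\pi(u)\pi(w)}\ge R_u-\theta^2/20$ for all but at most $k$ users $u$.

Define $\psi_\pi(u,v)=\sum_wc_{uw}A_{v\pi(w)}$, where $c_{uw}$ is entry $w$ of $c_u$.

**Lemma 4.** W.h.p., the identity is feasible, and every feasible $\pi$ satisfies $\psi_\pi(u,\pi(u))\ge\theta^2/3$ for all but at most $2k$ faint users.

*Proof.* Apply (G2) to each half, conditioning on the other half. W.h.p., for all $u$,
$$\big|R_u-\|a_u\|^2\big|\lesssim\tau\theta^2+\sqrt{\frac Ll\Big(\theta^2+\frac nl\Big)}\lesssim\theta^2\Big(\tau+\sqrt{\frac{LN}n}\Big)=o(\theta^2).$$

Write $A^\pi_{uw}=A_{\pi(u)\pi(w)}$ and $z_u(\pi)=\sum_wA_{uw}A^\pi_{uw}$. For a set $D$ of $k$ users, let the subscript $D$ set all other rows to zero. Then
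$$\sum_{u\in D}\big(\hat z_u(\pi)-z_u(\pi)\big)=\langle\hat A_D,(\hat B-A)^\pi\rangle+\langle(A^\pi)_D,\hat A-A\rangle .$$
Apply (G3) with $t=2nL$ to both terms, conditioning on $\hat A$ in the first. There are at most $n!\,2^n$ pairs $(\pi,D)$. By (G1) and (G2), w.h.p. every one of these sums has modulus at most a constant times
$$\sqrt{k\Big(\theta^2+\frac nl\Big)\frac{nL}m}+\Big(1+\frac nl\Big)\frac{nL}m+\theta\sqrt{\frac{knL}l}+\frac{\theta nL}l
\;\lesssim\;\theta^2\big(\sqrt{kLN}+LN\big)=o(k\theta^2).$$
Hence, for every $\pi$, fewer than $k$ users have $\hat z_u-z_u>\theta^2/100$, and fewer than $k$ have $\hat z_u-z_u<-\theta^2/100$.

Together with (G1), this shows that the identity is feasible. It also shows that, for feasible $\pi$, all but $2k$ users satisfy $z_u(\pi)\ge\|a_u\|^2-\theta^2/10$.

By (F2) and (G1), $|A_{uw}-A^\pi_{uw}|\le4\tau$. An entry with $|A_{uw}|\ge2T$ therefore contributes at most $(1+2/L^2)A_{uw}^2$ to $z_u(\pi)$. Removing these entries leaves
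$$\psi_\pi(u,\pi(u))\ge\|c_u\|^2-\theta^2/10-o(\theta^2),$$
which is at least $\theta^2/3$ for faint $u$. ∎

The next lemma is the key step. Although there are $n!$ permutations, the false resemblances they create are covered by only $\exp(O(NL^{10}))$ sparse graphs.

**Lemma 5.** There is a family $\mathcal F$ of directed graphs on the users, depending on $\Sigma$ but not on the data or the means, such that:

1. $\log|\mathcal F|\le5NL^{10}$;
2. all out-degrees are at most a constant $C_0$;
3. for every permutation $\pi$, some member of $\mathcal F$ contains every pair $(u,v)$ with $\psi_\pi(u,v)\ge\theta^2/3$.

*Proof.* Let $A'$ keep the entries of $A$ with modulus at most $TL$. The deleted part of row $v$ has $\ell^1$ norm at most $\|a_v\|^2/(TL)$. So replacing $A_{v\pi(w)}$ by $A'_{v\pi(w)}$ changes $\psi_\pi(u,v)$ by $O(\theta^2/L)$.

Fix $\pi$. Put each user into a set $S$ independently with probability $\varrho=NL^9/n$, and let
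$$\tilde\psi(u,v)=\frac1\varrho\sum_{w\in S}c_{uw}A'_{v\pi(w)}.$$
Since $MN\ge r$, we have $T^2/\varrho\le\theta^2/L^3$. The summands are therefore at most $2\theta^2/L^2$ in modulus, and the variance is $O(\theta^4/L^3)$. By Bernstein's inequality, $|\tilde\psi-\psi_\pi|\le\theta^2/12$ for all pairs, except with probability $2n^2e^{-cL^2}$. Thus some $S$ with $|S|\le2NL^9$ has this property.

Assign to $\pi$ the graph $\{(u,v):\tilde\psi(u,v)\ge\theta^2/4\}$ for such an $S$. It contains every pair with $\psi_\pi\ge\theta^2/3$. All its pairs have $\psi_\pi\ge\theta^2/6$, so (3) bounds its out-degrees. It is determined by $S$ and the restriction of $\pi$ to $S$, for which there are at most $(n^2+1)^{2NL^9}$ choices. ∎

**Lemma 6.** Let $U$ be any fixed set of $\lceil NL^{11}\rceil$ faint users. W.h.p., every feasible permutation fixes all but $O(|U|/L)$ members of $U$.

*Proof.* Put $j=\lceil NL^{10}\rceil$. Suppose that a feasible $\pi$ moves at least $j+2k$ members of $U$. By Lemmas 4 and 5, (F1) and (G1), some graph in $\mathcal F$ then has $j$ edges $(u,v)$ with distinct tails $u\in U$, with $v\ne u$, and with $|\mu_u-\mu_v|\le4\tau$.

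Any such $j$ edges touch at least $j$ vertices, so they contain a forest with at least $j/2$ edges. Integrate out the means one leaf at a time. The condition on the means then has probability at most $(8\delta\tau)^{j/2}$. The union bound gives
$$e^{5j}\Big(\frac{e|U|}j\Big)^jC_0^{\,j}\,(8\delta\tau)^{j/2}\to0,$$
because $|U|/j\lesssim L$ and $\tau\le n^{-1/s}$. ∎

Lemmas 2, 3 and 6 combine into the first main result.

**Theorem 1.** Suppose $M\ge n^{2/s}L^{14}$. There are $\varepsilon_n\to0$ and an estimator $\widehat\Pi$, using only $\mathbf W$, $\mathbf Y$ and $\theta$, such that for every admissible $\Sigma$:

- All but at most $NL^{14}$ of the $s$-dependent users satisfy $\mathbb P(\widehat\Pi(u)\ne\Pi(u))\le\varepsilon_n$, and so have no privacy.
- If $\sqrt M\ge\min\{N,n\}L^{14}$, this holds for every $s$-dependent user, and $\widehat\Pi$ runs in polynomial time.

*Proof.* If $M>n^2L^4$, then $n\tau\to0$ and (S1) alone identifies each user. So let $M\le n^2L^4$. The first claim is empty unless $NL^{14}<n$, and the hypothesis of the second forces $N\le nL^{-12}$. We may therefore assume (2).

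If $u$ has a unique candidate, output it. Otherwise, output the maximizer in Lemma 3 when $\sqrt M\ge NL^{14}$. When that condition fails, output $\hat\pi(u)$, where $\hat\pi$ is one feasible permutation, chosen arbitrarily if none exists.

By Lemma 2, a unique candidate is correct w.h.p., and every $s$-dependent user who is not faint has one. Lemma 3 now proves the second claim.

For the first, Lemma 6 gives $\varepsilon'_n\to0$ such that $\mathbb P(\hat\pi(u)\ne u)$ has average at most $\varepsilon'_n$ over every set of $\lceil NL^{11}\rceil$ faint users. Hence this probability exceeds $\varepsilon'_n$ for fewer than $\lceil NL^{11}\rceil$ faint users. ∎

### B. Perfect anonymity

We now show that each part of Theorem 1 is tight. We use covariances $\Sigma=(I+\Sigma_0)/2$, where $\Sigma_0\succeq0$ may be random and is independent of $\mu$. Each sample is then a sum
$$(\mu+\zeta/\sqrt2)+V/\sqrt2,\qquad \zeta\sim N(0,I),\quad V\sim N(0,\Sigma_0).$$
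Call the first summand the *individual part*. The next lemma reduces the individual parts to a coarse labeling of the users. Put $J=5L\sqrt M$.

**Lemma 7.** There are i.i.d. labels $\ell_1,\dots,\ell_n$, independent of $\Pi$ and of the $V$-traces, that take at most $J$ distinct values w.h.p. Up to total variation $o(1)$, the pair $(\mathbf W,\mathbf Y)$ can be simulated from the labels of the users, the labels of the pseudonyms, and the learning and observed $V$-traces.

*Proof.* Suppose $m\le l$; the other case is symmetric. Put $\sigma^2=1/(4m)$. The individual part of $\mathbf X_u$ consists of its average, which has law $N(\mu_u,2\sigma^2)$, and an independent residual of known law.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Draw $\ell_u$ from the grid $(\sigma/L)\mathbb Z$ with probabilities proportional to $\phi_\sigma(\ell-\mu_u)$. Given $\mu_u$, the density of $\ell_u+N(0,\sigma^2)$ at $z$ is
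$$\phi_{\sqrt2\sigma}(z-\mu_u)\,\frac{\sum_\ell\phi_{\sigma/\sqrt2}\big(\ell-(z+\mu_u)/2\big)}{\sum_\ell\phi_\sigma(\ell-\mu_u)}.$$
By Poisson summation, the ratio is $1+O(e^{-L^2})$. We may therefore replace all $n$ averages by $\ell_u+N(0,\sigma^2)$, at a cost of $o(1)$ in total variation.

After this replacement, the $2n$ individual traces are independent given the labels, and the law of each depends only on its own label. So they can be simulated. Finally, w.h.p. all labels lie in $[-\sigma L,1+\sigma L]$, which contains at most $J$ grid points. ∎

The second ingredient says that a shuffled sample reveals little about a weak correlation, however large the sample is.

**Lemma 8.** Let a pair of random vectors have chi-square divergence $\chi^2<1$ from the product of its marginals. Draw $q$ independent pairs and shuffle the second components uniformly. The likelihood ratio of the result, relative to $2q$ independent vectors with the same marginals, has second moment at most $1/(1-\chi^2)$.

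*Proof.* Write the likelihood ratio of one pair as $1+\omega$. Then $\omega$ integrates to zero in each variable and has $L^2$ norm $\chi$. Expand
$$\frac1{q!}\sum_\pi\prod_i\big(1+\omega(w_i,y_{\pi(i)})\big),$$
and group the terms by the $j$ first components and $j$ second components that they involve. Different groups are orthogonal. Each group is $(q-j)!/q!$ times a sum of $j!$ products of norm $\chi^j$, so its norm is at most $\chi^j/\binom qj$. There are $\binom qj^2$ groups for each $j$. The second moment is thus at most $\sum_j\chi^{2j}$. ∎

We next construct the prior. Fix $h\le n/2$ and call users $1,\dots,h$ *hubs*. Let $G\in\mathbb R^{(n-h)\times h}$ have i.i.d. $N(0,16/r)$ entries. Put $\nu=1-16h/r\in[1/2,1]$ and
$$\Sigma_0=\begin{pmatrix}I&G^{\mathsf T}\\ G&GG^{\mathsf T}+\nu I\end{pmatrix}.\tag{4}$$
Thus the hubs are independent, and every other user responds weakly to all of them.

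W.h.p., $\|G\|\le6\theta$, so $\|A\|\le(\|G\|+\|G\|^2)/2\le8\theta$. The variances are $1+O((\sqrt{hL}+L)/r)$. Each hub has $\|a_u\|^2\ge(2-o(1))\theta^2$, and each squared entry of $G$ is $O(L/r)=o(\theta^2)$. So for $\kappa\ge8$, w.h.p. $\Sigma$ is admissible and all hubs are $s$-dependent. If $h=\lfloor n/2\rfloor$, all users are $s$-dependent. Conditioning the prior on these events changes probabilities by $o(1)$, so we analyze the unconditioned prior.

Let $Z\in\mathbb R^{h\times l}$ and $Z'\in\mathbb R^{h\times m}$ be the correctly aligned $V$-traces of the hubs, and put $\gamma=16/(\nu r)$. Given $Z,Z'$, the pairs of $V$-traces of the other users are i.i.d. centered Gaussian with covariance
$$\nu\big(I+\gamma[Z\ Z']^{\mathsf T}[Z\ Z']\big).$$
Let $\rho_i$ be the canonical correlations of such a pair, and put $\Lambda=-\sum_i\log(1-\rho_i^2)$. The pair has mutual information $\Lambda/2$, and its chi-square divergence from independence is $e^\Lambda-1$.

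**Lemma 9.** If $N>1$, then $\mathbb E\Lambda\lesssim h/N$.

*Proof.* By symmetry take $m\le l$, so that $m<r$. Put $H=\gamma ZZ^{\mathsf T}$ and $\Gamma=H(I+H)^{-1}$. Define $H'$ and $\Gamma'$ from $Z'$ in the same way. The nonzero $\rho_i^2$ are the nonzero eigenvalues of $\Omega=\Gamma'^{1/2}\Gamma\Gamma'^{1/2}$, and $\Omega\preceq\Gamma'$. Hence
$$\Lambda\le\operatorname{tr}\big[\Omega(I-\Omega)^{-1}\big]\le\operatorname{tr}\big[\Omega(I-\Gamma')^{-1}\big]=\operatorname{tr}(\Gamma H').$$
The matrices $\Gamma$ and $H'$ are independent, and $\mathbb EH'=\gamma mI$. Since $\Gamma\preceq I$ and $\Gamma\preceq H$,
$$\mathbb E\Lambda\le\gamma mh\min\{1,\gamma l\}\lesssim h/N.\qquad∎$$

**Theorem 2.** Let $\kappa\ge\max\{8,s\}$. In each case below, there is a prior on admissible covariances under which the stated number of users are $s$-dependent and have perfect anonymity.

- **(a)** If $M=o(n^{2/s}/L^2)$: at least $n-s$ users.
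- **(b)** If $h\le n/2$, $h=o(N)$ and $L\sqrt M=o(h)$: at least $h$ users.
- **(c)** If $N\ge n$ and $L\sqrt M=o(n)$: all $n$ users.

*Proof.* By Lemma 7, we may give the adversary the labels and the $V$-traces instead of the data, and assume that there are at most $J$ labels. Let $S$ be the number of correct guesses among the users in question. These users are interchangeable in (a) and (b), and form two interchangeable classes of linear size in (c). It therefore suffices to show that $\mathbb ES$ is a vanishing fraction of their number.

(a) Form $\lfloor n/s\rfloor$ independent groups of size $s$, with unit variances and pairwise correlation $\theta$. Leave the remaining users independent. Reveal how the pseudonyms split into ordered groups. The $V$-traces of the groups are i.i.d., so the posterior is uniform over the matchings of groups that preserve their tuples of labels. There are at most $J^s$ such tuples. Hence $\mathbb ES\le sJ^s=o(n)$.

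For (b) and (c), use the prior (4), and also reveal which pseudonyms belong to hubs. Labels and hub status split the users into at most $2J$ cells. Given this information, $\Pi$ is uniform within each cell, independently across cells.

Define a reference law $\mathbb Q$ as follows. The permutation and the hub traces keep their true law. Given these, all other traces are independent, with their true conditional marginals. These marginals depend only on $Z^{\mathsf T}Z$ and $Z'^{\mathsf T}Z'$, which do not change when hubs are permuted. So under $\mathbb Q$ the traces are independent of $\Pi$.

Under $\mathbb Q$, in a cell of size $q$, any $j$ given guesses are all correct with probability at most $(q-j)!/q!$. Expanding the product $\prod_u\big(1+(e^t-1)\mathbf 1\{u\text{ correct}\}\big)$ gives
$$\mathbb E_{\mathbb Q}e^{tS}\le\exp\big(2J(e^t-1)\big),\qquad t\ge0.\tag{5}$$

(b) Consider the joint law of the traces and the matching of the hubs, averaged over the matching of the other users. Its likelihood ratio relative to $\mathbb Q$ is a product over at most $J$ cells of non-hubs. Given $Z,Z'$ with $\Lambda\le1/4$, the factors are independent, and by Lemma 8 each has second moment at most $2$. By Cauchy–Schwarz and (5) with $t=1$, for every fixed $\varepsilon>0$,
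$$\mathbb P(S\ge\varepsilon h)\le\mathbb P(\Lambda>1/4)+\big(2^Je^{4J-\varepsilon h}\big)^{1/2}.$$
The first term vanishes by Lemma 9, and the second vanishes because $J=o(h)$.

(c) Take $h=\lfloor n/2\rfloor$. By Lemma 9, the joint law of $\Pi$ and the traces has relative entropy $(n-h)\mathbb E\Lambda/2=O(n)$ with respect to $\mathbb Q$. The Donsker–Varadhan inequality and (5), with $t=\log(n/J)$, give
$$t\,\mathbb ES\le O(n)+2Je^t=O(n).$$
Since $t\to\infty$, we obtain $\mathbb ES=o(n)$. ∎

Theorems 1 and 2 determine the largest number of $s$-dependent users that can remain anonymous. Up to powers of $\log n$ in the values and the boundaries, it equals
$$\begin{cases}
n, & M\ll n^{2/s},\\[2pt]
\min\{N,n\}, & M\gg n^{2/s}\ \text{ and }\ \sqrt M\ll\min\{N,n\},\\[2pt]
0, & M\gg n^{2/s}\ \text{ and }\ \sqrt M\gg\min\{N,n\}.
\end{cases}$$
For constant $\theta$ and $l=m\le n$, we have $N\asymp n^2/m^2$. This gives the table in Section I.

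The bounds in Theorem 2 are uniform in $l$. Letting $l\to\infty$ therefore covers an adversary who knows $\mu$ and $\Sigma$, with $N=\max\{1,r/m\}$. A finite learning set multiplies $N$ by $\max\{1,r/l\}$. In [2] and [5] the thresholds depend only on the shorter of the two lengths, whereas here more learning data keep helping the adversary until $l\approx r$.

## IV. Conclusion

We studied time series matching when the adversary must learn the dependency between users as well as their means. The threshold $n^{2/s}$ of [5] is necessary, but for general covariances it is not sufficient. Beyond it, about $\min\{N,n\}$ dependent users can remain anonymous, and no more. This number drops to zero once it falls below $\sqrt{\min\{l,m\}}$, at which point a polynomial-time attack identifies each dependent user. For dependency of constant strength with $s\ge3$ and equal trace lengths, this happens at length $n^{4/5}$.

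The logarithmic factors have not been optimized, and the search in the third step takes exponential time. The attacks apply to every admissible covariance, while the anonymity results concern the priors constructed above.

## References

[1] F. M. Naini, J. Unnikrishnan, P. Thiran, and M. Vetterli, "Where you are is who you are: User identification by matching statistics," *IEEE Trans. Inf. Forensics Security*, vol. 11, 2016.

[2] N. Takbiri, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic limits of privacy in Bayesian time series matching," arXiv:1902.06404, 2019.

[3] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy of dependent users against statistical matching," arXiv:1806.11108, 2018.

[4] N. Takbiri, R. Soltani, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic loss in privacy due to dependency in Gaussian traces," in *Proc. IEEE WCNC*, 2019.

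[5] N. Takbiri, M. Chen, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic privacy loss due to time series matching of dependent users," arXiv:2007.06119, 2020.

[6] Y. Han, P. Rigollet, and G. Stepaniants, "Covariance alignment: From maximum likelihood estimation to Gromov–Wasserstein," arXiv:2311.13595, 2023.

[7] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," in *Proc. IEEE ISIT*, 2018.

[8] R. Wang and J. Hu, "Matching Gaussian databases with unknown geometry: From database alignment to graph alignment," arXiv:2612.35029, 2026.

[9] Z. Wang, N. Zhang, W. Wang, and L. Wang, "On the feasible region of efficient algorithms for attributed graph alignment," arXiv:2201.10106, 2022.

[10] J. Ding and Z. Li, "A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation," arXiv:2212.13677, 2022.

[11] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

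[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[13] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, vol. 131, 2005.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
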